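\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Fast and Message-Optimal Distributed Community Detection with Many Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Community detection in the stochastic block model is well understood when one processor sees the whole graph. Much less is known when the nodes must find their communities by exchanging short messages. For $n$ nodes, $r$ communities and expected degree $d$, the CONGEST algorithm of Fathi, Molla and Pandurangan takes $O(r\log^4 n)$ rounds and $\tilde O(rnd)$ messages, and it needs almost all edges to lie inside communities.

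We recover all communities exactly in $O(\log^2 n)$ rounds, for any $r$, with $\tilde O(n/\lambda^2)$ messages. Here $p$ and $q$ are the edge probabilities inside and between communities, and $\lambda=(p-q)/(p+(r-1)q)$; the earlier result has $\lambda\to1$. The algorithm works down to the sharp threshold for exact recovery, provided that $d\lambda^2$ exceeds a constant.

When nodes do not initially know their neighbors' identifiers, we also prove a lower bound of $\Omega\big(\frac n\lambda(1+\frac{\log n}{\log(p/q)})\big)$ messages. A second algorithm matches it up to a constant factor, in $O(\log n)$ rounds, once the degree inside a community exceeds a fixed power of $\lambda^{-1}\log n$.
\end{abstract}

\section{Introduction}

A community in a network is a group of nodes that are more likely to be linked to each other than to other nodes. The usual test case for community detection is the \emph{stochastic block model} (SBM), or \emph{planted partition model}. Its $n$ nodes are split into $r$ hidden blocks of size $s=n/r$. Two nodes are adjacent with probability $p$ if they share a block, and with probability $q<p$ otherwise. In the distributed problem this graph is also the communication network, and every node must learn its block.

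Fathi, Molla and Pandurangan \cite{FMP} gave a random walk algorithm, CDRW, for this problem in the CONGEST model. Their main theorem \cite[Theorem~6]{FMP} assumes $q=o(p/(r\log s))$. It finds all blocks in $O(r\log^4n)$ rounds with $\tilde O(n^2(p+q(r-1)))$ messages. The assumption on $q$ keeps a walk inside its block until it has mixed there. The blocks are found one after another, so the running time is polynomial in $n$ when there are polynomially many of them. The message bound is about $r$ times the number of edges.

This paper improves the range of parameters, the number of rounds and the number of messages together.

\subsection{Our Contributions}

The results are stated in terms of
\[
d=ps+q(n-s),\qquad \lambda=\frac{(p-q)s}{d},\qquad h=(\sqrt p-\sqrt q)^2,\qquad
M^*=\frac n\lambda\Big(1+\frac{\ln n}{\ln(p/q)}\Big).
\]
Thus $d$ is essentially the expected degree, and $\lambda$ is the second eigenvalue of the expected random walk.

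\smallskip\noindent\textbf{All communities at once (Theorem~\ref{thm:main}).}
Suppose that
\begin{equation}\label{eq:hyp}
sh\ge(1+\eps)\ln n\qquad\text{and}\qquad d\lambda^2\ge C_\eps ,
\end{equation}
where the constant $C_\eps$ depends only on $\eps>0$. We recover all blocks in $O(\log^2n)$ rounds with $O(n\lambda^{-2}\log^{5/2}n)$ messages. The hidden constants do not depend on $r$.

The constant $1$ in the first condition cannot be lowered: for fixed $r$ and $p,q=\Theta(\log n/n)$, it is the threshold even for centralized algorithms \cite{ABH,MNS,AS}. The second condition is the Kesten--Stigum bound up to a constant factor. Since $d\lambda^2\ge sh/(1+(r-1)q/p)$, it follows from the first whenever $q=o(p\log n/r)$. This covers every $r=o(\log n)$. It also covers the range of \cite{FMP}, where $\lambda\to1$ and our algorithm sends $\tilde O(n)$ messages.\footnote{The density assumption in \cite{FMP} is written $p=\Omega(\log n/n)$, but the proof treats each block as a connected expander. We read it as $ps\ge(1+\Omega(1))\ln n$, which is equivalent to our first condition when $q=o(p)$. Some such reading is needed: if $p=o(1)$ and $d\le(1-\eps)\ln n$, the graph has many isolated nodes.} For an example outside that range, take $r=\sqrt n$, $ps=2\ln n$ and $qn=200\ln n$. About $99\%$ of the edges then join different blocks, and we still need only $O(\log^2n)$ rounds and $\tilde O(n)$ messages.

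\smallskip\noindent\textbf{Optimal message complexity (Theorems~\ref{thm:opt} and~\ref{thm:lb}).}
If $ps\ge(\lambda^{-1}\ln n)^{18}$, a second algorithm needs $O(\log n)$ rounds and $O(M^*)$ messages. Conversely, if $sh\ge\ln n$ and $p\le1/2$, every algorithm needs $\Omega(M^*)$ messages, even with unlimited time and message size. For fixed $\lambda\in(0,1)$ we have $M^*=\Theta(n\log n/\log r)$. So the optimal cost decreases with $r$, and it is linear in $n$ for polynomially many blocks. The lower bound also shows that the first algorithm is optimal up to logarithmic factors whenever $qr\le p\,\mathrm{polylog}\,n$.

\smallskip
Two assumptions differ from those of \cite{FMP}. Our nodes know $n,r,p,q$, whereas CDRW uses $n$, the number of edges and the conductance. Our nodes do not know their neighbors' identifiers, whereas those of \cite{FMP} do. Both algorithms remain valid with that extra knowledge, but the lower bound is proved only without it.

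\subsection{Model, Definitions, and Preliminaries}

\subsubsection{Graph Model}
Let $r\ge2$ and $0<q<p\le1$. These parameters may depend on $n$, which is assumed large. The node set $V=[n]$ is partitioned uniformly at random into blocks $C_1,\dots,C_r$ of size $s$. Put $p_{uv}=p$ if $u$ and $v$ share a block, and $p_{uv}=q$ otherwise. Each pair of distinct nodes is an edge of $G$ independently with probability $p_{uv}$. An execution is \emph{correct} if every node outputs a label and two labels are equal exactly when their nodes share a block. The definitions give $qn=(1-\lambda)d$ and
\begin{equation}\label{eq:basic}
\lambda\le\min\Big\{\frac{p-q}p,\frac{ps}d\Big\},\qquad
\frac{(p-q)^2}{4p}\le h\le\frac{(p-q)^2}{p},\qquad
\frac d{sh}\le\frac{4p}{\lambda(p-q)}\le\frac4{\lambda^2}.
\end{equation}

\subsubsection{Distributed Computing Models}
\textbf{CONGEST model.} Rounds are synchronous, and each edge can carry $O(\log n)$ bits in each direction per round. A node starts with its identifier, its degree, the model parameters and private coins. It addresses its edges through ports, which are numbered uniformly at random. This initial knowledge is usually called $KT_0$. To \emph{sample edges at rate $\rho$}, each endpoint selects each of its edges with probability $1-\sqrt{1-\rho}$ and notifies the other endpoint. This costs at most two messages per sampled edge.

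\noindent\textbf{$k$-machine model} \cite{KNPR}\textbf{.} Each node, with its edges, is placed on a random one of $k\le n$ machines. Every two machines can exchange $O(\log n)$ bits per round. The notation $\tilde O$ hides polylogarithmic factors and additive terms.

\subsection{Spectral and Probabilistic Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Let $P$ be the projector that averages a vector over each block, and let $U$ average it over $V$. The matrix
\[
\bar A=(p_{uv}/d)_{u,v\in V}=\lambda P+(1-\lambda)U
\]
has eigenvalues $1$, $\lambda$ (with multiplicity $r-1$) and $0$. Besides the Chernoff, Hoeffding and Bernstein inequalities, we use four known facts. In them, $C$ is an absolute constant.

\begin{itemize}
\item[(F1)] \cite[Corollary~3.12 and Remark~3.13]{BvH} Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and in $[-1,1]$. If the variances in each row sum to at most $D$, then $\|X\|\le C(\sqrt D+\sqrt{\ln n})$ with probability at least $1-n^{-3}$.
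\item[(F2)] \cite{DK} Let $X$ and $Y$ be symmetric, each with $r$ eigenvalues at least $3\lambda/4$ and all others at most $\lambda/4$. The projectors onto their top $r$ eigenvectors satisfy $\|Q_X-Q_Y\|\le2\|X-Y\|/\lambda$ and $\|Q_X-Q_Y\|_F\le3\|(X-Y)Q_Y\|_F/\lambda$.
\item[(F3)] \cite[Theorem~6.10]{BLM} A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$.
\item[(F4)] \cite{Ach} Let $Z$ be an $n\times K$ matrix of independent uniform signs, with $K\ge C\ln n$. With probability at least $1-n^{-3}$, the map $z\mapsto Z^{\mathsf T}z/\sqrt K$ preserves all distances among $n+1$ given points up to a factor $1\pm0.01$.
\end{itemize}

\section{Related Works}

The threshold for exact recovery was found by Abbe, Bandeira and Hall \cite{ABH} and Mossel, Neeman and Sly \cite{MNS} for two blocks, and by Abbe and Sandon \cite{AS} for any fixed number. Guo, Fang and Lu \cite{GFL} reach it by semidefinite programming in part of the regime $r=\Theta(\log n)$. Chin et al.\ \cite{CMSW} study the Kesten--Stigum bound when $r$ grows. All these algorithms are centralized.

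Clementi et al.\ \cite{Cle} analyze distributed label propagation for two blocks and polynomially large $p/q$. Becchetti et al.\ \cite{FYP} show that repeated averaging approximately recovers two blocks in $O(\log n)$ rounds, using every edge in every round. Asynchronous versions appear in \cite{AWM,MMM}. Sun and Zanetti \cite{SZ} combine averaging with edge sampling, and obtain $\tilde O(n)$ messages for a constant number of clusters. Their result covers general well-clustered graphs. However, it misclassifies an $o(1)$ fraction of the volume, needs clusters of conductance $o(1/(r^4+\log n))$, and has a factor $r\log r$ in its communication cost.

In the massively parallel model, Li, Peng and Zhu \cite{LPZ} improve on \cite{CMS} and recover the blocks exactly when $(p-q)/\sqrt p\ge\tilde\Omega(\sqrt{r/s})$. They pay a factor $r$ in either rounds or total space. They avoid this factor under the stronger condition $(p-q)/\sqrt p\ge\tilde\Omega(r^{3/4}s^{-1/4})$.

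Several of our tools are borrowed. Sketching a spectral embedding by applying a polynomial filter to a few random vectors is the idea of compressive spectral clustering \cite{TPGV}; see also \cite{Mac}. Lemma~\ref{lem:proj} applies the leave-one-out method \cite{AFWZ} to a whole block, and Lemma~\ref{lem:clusters} uses ball growing \cite{Awe}. Refining a rough partition on unused edges comes from \cite{ABH,AS}, and voting with a size penalty appears in \cite{GMZZ}. What we add is an error bound for every block that is uniform in $r$, a way to turn sketches into labels without global communication, and the relay construction of Section~\ref{sec:opt}.

Our lower bound combines the rewiring of unused edges, a standard device in $KT_0$ \cite{KPPRT}, with the exchange of two nodes' blocks, a standard device for the SBM \cite{ABH}. Lower bounds for adaptive sampling in other access models were given by Yun and Prouti\`ere \cite{YP} and by Basu et al.\ \cite{BMOT}. The latter also use an exchange argument, and show that two blocks require $\Omega(n)$ noisy neighborhood queries.

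\section{Algorithm for Community Detection}\label{sec:main}

\noindent\textbf{Outline of the Algorithm.}
The nodes sample a sparse subgraph. Each node computes an $O(\log n)$-bit sketch of its position in the span of the top $r$ eigenvectors of this subgraph. Most nodes of a block get nearly the same sketch. Random seeds then grow trees through nodes with similar sketches, which produces one approximate cluster per block. A vote on fresh edges removes the remaining errors.

\smallskip\noindent\textbf{Algorithm in Detail.}
Assume \eqref{eq:hyp} with $\eps\in(0,2]$. Choose positive constants $\kappa,\alpha,\eta,1/C_0,1/C_\eps$ in this order, each sufficiently small in terms of $\eps$ and its predecessors. Put
\[
D=C_0\big(\lambda^{-2}+\lambda^{-1}\sqrt{\ln n}\big),\qquad \rho=D/d,\qquad \rho'=\min\{1,\,8\ln n/(sh)\}.
\]
Since $\lambda d\ge sh\ge\ln n$, we have $\rho\le C_0/C_\eps+o(1)\le e^{-6/\alpha}$. Also $s\ge\ln n$ and $\lambda\ge1/n$. Let $T=\lceil\ln n\rceil$, let $K=\Theta(\log n)$ be as in (F4), and define
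\[
g(x)=\frac{x(1+\lambda-x)}\lambda,\qquad f(y)=\sum_{j=T+1}^{2T+1}\binom{2T+1}jy^j(1-y)^{2T+1-j}.
\]
The quadratic $g$ sends both $1$ and $\lambda$ to $1$, so the nodes never have to subtract a global average. The majority polynomial $f$ then rounds eigenvalues to $0$ or $1$. The vote uses the parameters
\[
a=\rho'\frac{(1-\rho)p}{1-\rho p},\qquad b=\rho'\frac{(1-\rho)q}{1-\rho q},\qquad
\bar b=\max\{b,\kappa^2a\},\qquad \tau=\frac{a-\bar b}{\ln(a/\bar b)}.
\]

\begin{algorithm}[h]
\caption{\textsc{Sketch-Grow-Vote}}\label{alg:main}
\begin{algorithmic}[1]
\State Sample edges at rate $\rho$ to get a graph $H$. Let $A$ be its adjacency matrix divided by $D$.
\State Each node draws its row of an $n\times K$ sign matrix $Z$.
\State Node $v$ computes row $v$ of $\sqrt{s/K}\,f(g(A))Z$ and rounds the entries to multiples of $10^{-3}/\sqrt K$. The result is its sketch $y_v$.
\State Call $v$ \emph{active} if $0.9\le\|y_v\|\le1.1$. For active $x$, let $\cB(x)$ be the set of active $v$ with $\|y_v-y_x\|\le0.1$.
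\State Each active node becomes a \emph{seed} with probability $\min\{1,10\ln n/s\}$.
\State Each seed $x$ floods $(x,y_x)$ to grow a BFS tree of depth $\lceil4\alpha^{-1}\ln n\rceil$ in $H[\cB(x)]$. The tree is \emph{large} if it has at least $(1-3\alpha)s$ nodes.
\State Each node in a large tree chooses the smallest seed whose large tree contains it. The nodes that chose $x$ form a \emph{cluster} named $x$ if there are more than $s/2$ of them.
\State Sample the edges outside $H$ at rate $\rho'$ to get $H'$. Each clustered node sends the name and size of its cluster along $H\cup H'$.
\State For a node $v$ and cluster $j$, let $N_j$ count the $H'$-neighbors of $v$ in the cluster. Let $n_j$ count the members other than $v$ and its $H$-neighbors. Among clusters with $N_j\ge1$, node $v$ outputs one that maximizes $\Sigma_j=N_j-\tau n_j$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

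Let $R=A-\bar A$. Let $Q$ project onto the top $r$ eigenvectors of $A$, and let $\Pi_i$ project onto the coordinates in $C_i$. A bound on $\|Q-P\|$ controls the error of an average block. We need to control every block, and this is the third bound below.

\begin{lemma}\label{lem:proj}
With probability $1-O(n^{-3})$, we have $\|R\|\le\eta\lambda$, $\|Q-P\|\le2\eta$, and $\|(Q-P)\Pi_i\|_F\le8\eta$ for all $i$.
\end{lemma}
\begin{proof}
We have $\E A=\bar A-(p/d)I$ and $p/d\le1/D$. So (F1) gives $\|R\|=O((\sqrt D+\sqrt{\ln n})/D)$, which is at most $\eta\lambda$ for large $C_0$. Weyl's inequality and (F2) give the second bound.

Fix $i$, and write $\Pi=\Pi_i$ and $\Pi'=I-\Pi$. Let $\tilde A=\bar A+\Pi'R\Pi'$, and let $\tilde Q$ project onto its top $r$ eigenvectors, with ties broken by a fixed rule. The matrix $\tilde Q$ is independent of the edges of $H$ that leave $C_i$. Given $\tilde Q$, the quantity $\Phi=D\|\Pi R\Pi'\tilde Q\|_F$ is a convex $1$-Lipschitz function of their indicators, and
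\[
\E\Phi^2\le s\rho q\|\tilde Q\|_F^2=\rho qn\le D.
\]
By (F3), $\Phi\le\sqrt D+\sqrt{8\ln n}\le\eta\lambda D$ with probability at least $1-n^{-4}$. Assume this and $\|R\|\le\eta\lambda$.

The rows of $\tilde A$ indexed by $C_i$ are equal. Hence every eigenvector with a nonzero eigenvalue is constant on $C_i$, and both $\Pi\tilde Q$ and $(\tilde Q-P)\Pi$ have rank at most one. Their Frobenius and operator norms therefore agree. Since $A-\tilde A=R\Pi+\Pi R\Pi'$, we get
\[
\|(A-\tilde A)\tilde Q\|_F\le\|R\|+\Phi/D\le2\eta\lambda .
\]
Now (F2) gives $\|Q-\tilde Q\|_F\le6\eta$ and $\|(\tilde Q-P)\Pi\|_F\le\|\tilde Q-P\|\le2\eta$. Add these two bounds and take a union bound over $i$.
\end{proof}

Put $z_v=\sqrt s\,Qe_v$ and $c_i=\one_{C_i}/\sqrt s$. The vectors $c_i$ are orthonormal, and $c_i=\sqrt s\,Pe_v$ for $v\in C_i$. Call $v\in C_i$ \emph{good} if $\|z_v-c_i\|\le0.04$.

\begin{lemma}\label{lem:sketch}
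With probability $1-O(n^{-3})$, the following hold.
\begin{itemize}
\item[(a)] All but at most $\alpha s$ nodes of each block are good. A good node $x$ is active, and $\cB(x)$ contains all good nodes of its block.
\item[(b)] For every active $x$, there is a block that contains all but at most $\alpha s$ nodes of $\cB(x)$. Moreover, $\cB(x)$ does not contain good nodes of two different blocks.
\end{itemize}
\end{lemma}
\begin{proof}
Assume the bounds of Lemma~\ref{lem:proj}. We have $|g'|\le3/\lambda$ on $[-1/2,3/2]$. So $g$ maps the top $r$ eigenvalues of $A$ to within $3\eta$ of $1$, and the others to within $3\eta$ of $0$. For $|y|\le3\eta$,
\[
|1-f(1-y)|=|f(y)|\le(24\eta)^T\le n^{-3}.
\]
Hence $\|f(g(A))-Q\|\le n^{-3}$. Apply (F4) to the points $z_v$ and the origin. Allowing for rounding, we obtain
\[
\big|\,\|y_u-y_v\|-\|z_u-z_v\|\,\big|\le0.01\|z_u-z_v\|+0.002,\qquad
\big|\,\|y_v\|-\|z_v\|\,\big|\le0.01\|z_v\|+0.002 .
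\]
Part (a) follows from these inequalities and $\sum_{v\in C_i}\|z_v-c_i\|^2=s\|(Q-P)\Pi_i\|_F^2\le64\eta^2s$.

For (b), the inequalities give $\|z_x\|\ge0.885$, and $\|z_v-z_x\|\le0.105$ for $v\in\cB(x)$. With $w=z_x/\|z_x\|$, it follows that $\langle z_v,w\rangle\ge0.78$ on $\cB(x)$. Choose $i$ to maximize $\langle c_i,w\rangle$. Then $\langle c_j,w\rangle\le1/\sqrt2$ for all $j\ne i$. So the vector $\sqrt s\,(Q-P)w$ is at least $0.07$ at every node of $\cB(x)\setminus C_i$. Its squared norm is at most $4\eta^2s$, so there are at most $\alpha s$ such nodes. Finally, good nodes of two blocks in $\cB(x)$ would give $\sqrt2\le2(0.04+0.105)$, which is false.
\end{proof}

\begin{lemma}\label{lem:clusters}
With probability $1-O(n^{-3})$, there are exactly $r$ clusters. They can be numbered $\hat C_1,\dots,\hat C_r$ so that $|\hat C_i\cap C_i|\ge(1-5\alpha)s$ and $|\hat C_i\setminus C_i|\le\alpha s$.
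\end{lemma}
\begin{proof}
Any two disjoint sets $X,Y\subseteq C_i$ of size at least $\alpha s$ are joined by an edge of $H$, because
\[
\one_X^{\mathsf T}A\one_Y\ge\lambda|X||Y|/s-\eta\lambda\sqrt{|X||Y|}>0 .
\]
For the analysis, decompose the subgraph of $H$ on the good nodes of $C_i$ as follows. Grow a ball around a remaining node until the next layer has at most $\alpha$ times as many nodes as the ball. Remove the ball, discard that layer, and repeat. The balls have radius at most $2\alpha^{-1}\ln n$, are pairwise nonadjacent, and cover at least $(1-2\alpha)s$ nodes.

If all balls were smaller than $\alpha s$, we could group them into two nonadjacent sets of size at least $\alpha s$. So some ball has at least $\alpha s$ nodes, and the others together have fewer than $\alpha s$. That ball has at least $(1-3\alpha)s$ nodes. It contains a seed with probability at least $1-n^{-5}$. By Lemma~\ref{lem:sketch}(a), the tree of this seed contains the ball and is large.

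By Lemma~\ref{lem:sketch}, every large tree has at most $\alpha s$ nodes outside one block, which we call its home. It contains at least $(1-5\alpha)s$ good nodes of its home, and so no good node of another block. We have shown that every block is a home. Let $x_i$ be the smallest seed of a large tree with home $C_i$. All good nodes in this tree choose $x_i$, which gives the cluster $\hat C_i$. Any other large tree with home $C_i$ keeps at most $6\alpha s<s/2$ nodes.
\end{proof}

\begin{lemma}\label{lem:vote}
Algorithm~\ref{alg:main} is correct with probability $1-O(n^{-3\eps/4}\log^2n)$.
\end{lemma}
\begin{proof}
A given node has more than $\alpha s$ $H$-neighbors in a given block with probability at most $2^s\rho^{\alpha s}\le n^{-5}$. Condition on $H$, $Z$ and the seeds. Assume that no node has so many neighbors in any block, and that Lemma~\ref{lem:clusters} holds. The pairs outside $H$ now belong to $H'$ independently, with probability $a$ inside blocks and $b$ across them.

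Put $t=\frac12\ln(a/\bar b)$ and $\bar h=(\sqrt a-\sqrt{\bar b})^2$. Then $e^t\le1/\kappa$. Since $a\ge\rho'(1-\rho)p$ and $b/a\le q/p$, we have $\bar h\ge(1-\kappa)^2(1-\rho)\rho'h$. An indicator $\xi$ with mean $\pi$ satisfies
\begin{equation}\label{eq:mgf}
\ln\E e^{\pm t(\xi-\tau)}\le\pi(e^{\pm t}-1)\mp(a-\bar b)/2 .
\end{equation}
The right side is at most $-\bar h/2$ for the upper sign with $\pi=b$, and for the lower sign with $\pi=a$. In the other two cases it exceeds $-\bar h/2$ by, respectively,
\[
(a-\bar b)(e^t-1)\le(1+1/\kappa)\bar h\qquad\text{and}\qquad(a-b)(1-e^{-t})\le2\bar h/(1-\kappa^2).
\]
Both quantities are at most $2\bar h/\kappa$.

Fix $v\in C_i$. Each score $\Sigma_j$ is a sum of at least $(1-7\alpha)s$ independent terms $\xi-\tau$, and different scores are independent. At most $\alpha s$ terms of $\Sigma_i$ have $\pi=b$. For $j\ne i$, at most $\alpha s$ terms of $\Sigma_j$ have $\pi=a$. Hence $\E e^{-t\Sigma_i}$ and $\E e^{t\Sigma_j}$ are at most $e^{-\Psi/2}$, where
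\[
\Psi=(1-7\alpha-4\alpha/\kappa)\,s\bar h\ge(1-\eps/12)\rho'sh .
\]
Thus $\Pr(\Sigma_j\ge\Sigma_i)\le e^{-\Psi}$. Since $\E[\xi e^{t\xi}]\le e^t\pi\,\E e^{t\xi}$, we also have
\[
\Pr(N_j\ge1,\ \Sigma_j\ge\Sigma_i)\le\E[N_je^{t\Sigma_j}]\;\E e^{-t\Sigma_i}\le\kappa^{-1}e^{-\Psi}\,\E N_j .
\]
Furthermore $\sum_j\E N_j\le d$ and $\Pr(N_i=0)\le e^{-(1-7\alpha)sa}\le e^{-\Psi}$. So $v$ errs with probability at most
\[
\big(1+\min\{r,d/\kappa\}\big)e^{-\Psi}.
\]

If $\rho'<1$, then $\Psi\ge6\ln n$ and this is $O(n^{-5})$. If $\rho'=1$, then $\Psi\ge(1+3\eps/4)\ln n$ and $sh\le8\ln n$. In this case \eqref{eq:hyp} and \eqref{eq:basic} give $d\le(\lambda d)^2\le4ps\cdot sh\le32ps\ln n$. If $q\le p/4$, then $ps\le4sh$, so $d=O(\log^2n)$. Otherwise $r\le d/(qs)\le4d/(ps)=O(\log n)$. A union bound over $v$ finishes the proof.
\end{proof}

\noindent\textbf{Complexity in the CONGEST model.}
The nodes evaluate $f(g(A))Z$ by Horner's rule in $g(A)$. This takes $O(T)$ exchanges of $K$ numbers over $H$. The coefficients of $f$ are at most $2^{O(T)}$ in absolute value, $\|g(A)\|\le2$, and $1/\lambda\le n$. So all values and all error amplification factors are $n^{O(1)}$, and $O(\log n)$-bit arithmetic gives error $n^{-3}$. Line 3 therefore takes $O(\log^2n)$ rounds.

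After scaling, an active sketch is an integer vector of $\ell_1$-norm $O(K)$. It fits in $O(\log n)$ bits when written in unary. The relation $v\in\cB(x)$ is symmetric, and $|\cB(v)|\le2s$ by Lemma~\ref{lem:sketch}(b). Hence, with probability $1-O(n^{-3})$, every node lies in $O(\log n)$ trees. One level of all trees can then be processed in $O(\log n)$ rounds. Growing the trees, and computing and announcing the counts in lines 6 and 7, takes $O(\log^2n)$ rounds.

\smallskip\noindent\textbf{Message complexity.}
Lines 1--7 use only $H$, for $O(\log^2n)$ rounds, and $H'$ is used a constant number of times. By Chernoff bounds and \eqref{eq:basic}, with probability $1-O(n^{-3})$ the graph $H$ has $O(nD)$ edges and $H\cup H'$ has maximum degree $O(\lambda^{-2}\log n)$. This proves our first theorem.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,2]$ there is a constant $C_\eps$ such that the following holds for all large $n$ and all $r\ge2$. Suppose that $\frac nr(\sqrt p-\sqrt q)^2\ge(1+\eps)\ln n$ and $d\lambda^2\ge C_\eps$. With probability at least $1-n^{-\eps/2}$, Algorithm~\ref{alg:main} recovers all $r$ blocks exactly, in $O(\log^2n)$ CONGEST rounds and with $O(n\lambda^{-2}\log^{5/2}n)$ messages. The hidden constants depend only on $\eps$.
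\end{theorem}

\subsection{Complexity in the $k$-machine model}

Suppose that a CONGEST algorithm uses $M$ messages and $T'=\tilde O(n)$ rounds, and that each node sends and receives at most $\Delta'$ messages per round. The Conversion Theorem \cite[Theorem~4.1(a)]{KNPR} simulates it on $k$ machines in $\tilde O(M/k^2+T'\lceil\Delta'/k\rceil)$ rounds with high probability. Algorithm~\ref{alg:main} has $\Delta'=O(\lambda^{-2}\log n)$, which gives the following.

\begin{corollary}
Under \eqref{eq:hyp}, $k$ machines recover all blocks in $\tilde O(n/(\lambda k)^2)$ rounds with probability $1-o(1)$.
\end{corollary}

In the range of \cite{FMP} this is $\tilde O(n/k^2)$. The bound given there is $\tilde O(rnd/k^2+d/k)$.

\section{A Message-Optimal Algorithm}\label{sec:opt}

\noindent\textbf{Outline of the Algorithm.}
We first label a small random \emph{core} exactly, using $o(n)$ messages. A core node cannot cheaply find its neighbors in the core, so it communicates with other core nodes through common neighbors. Once the core is labeled, every other node collects just enough labels to decide.

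\smallskip\noindent\textbf{Algorithm in Detail.}
Let $\Lambda=\lambda^{-1}\ln n$, and assume $ps\ge\Lambda^{18}$. We have not optimized this exponent. In this section,
\[
\delta=\Lambda^{-2},\quad \sigma=\Lambda^{-12},\quad \mu=\sigma s,\quad \gamma=\Lambda^{10}/d,\quad \nu=\lambda^2,
\]
\[
T=\lceil\ln n\rceil,\quad K=\lceil15\ln n\rceil,\quad J=2TK+1,\quad N=\sigma(\gamma d)^2/J .
\]
Note that $\mu p\ge\Lambda^6$ and $N=\Omega(\Lambda^6)$.

\emph{Stage 1: virtual edges.} Each node joins the core $S$ with probability $\sigma$. Every other node is a \emph{relay} and joins one of $J$ groups uniformly at random. Each core node sends an invitation on each port with probability $\gamma$. A relay with exactly two invitations acts as a \emph{virtual edge} between their senders. Each group thus defines a multigraph on $S$. We call its adjacency matrix, divided by $N$, the matrix of the group. Write $S_i=S\cap C_i$.

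\emph{Stage 2: labeling the core.} The core performs $K$ independent runs in parallel. A run starts from a vector $x^0\in\{\pm1\}^S$ of random signs and makes $T$ steps
\[
x^{t+1}=\nu^{-1}\big((1+\nu)Bx^t-B'Bx^t\big).
\]
Here $B$ and $B'$ are the matrices of two groups reserved for this step of this run. One group remains. A virtual edge of that group is \emph{kept} if its endpoints' final values differ by at most $1/(2\sqrt\mu)$ in every run. The core floods the minimum identifier over kept edges for $O(\log n)$ rounds and uses it as a label. A BFS tree from each minimum then counts the nodes with that label and announces the count.

\emph{Stage 3, if $p/q\le10^5$.} Each core node sends its label and the count on each port with probability $\gamma'=8\ln n/(\mu h)$. Suppose that a relay receives label $j$ exactly $N_j$ times. Among the labels it has received, it outputs one that maximizes $N_j-\tau|S_j|$, where $\tau=\gamma'(p-q)/\ln(p/q)$.

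\emph{Stage 3, if $p/q>10^5$.} Let $\ell=\lceil12\ln n/\ln(p/q)\rceil$. Each core node sends its label on each port with probability $\gamma'=20\ell/(\mu p)$. A relay that receives at least $\ell$ copies of a label outputs it and is called \emph{informed}. Every other relay queries its ports in random order, in batches of $\lceil20\ell/\lambda\rceil$. Only informed relays answer, by sending their labels. The querying relay outputs the first label to occur $\ell$ times in its order, and stops.

In both cases $\gamma'\le1$, because $\mu p\ge\Lambda^6$ and $h\ge p\lambda^2/4$.

\subsection{Analysis}

With probability $1-n^{-\omega(1)}$, every $S_i$ has $(1\pm\delta)\mu$ nodes and every group has $(1\pm\delta)s/J$ nodes in every block. We condition on such a choice of the core and the groups. Different relays then create their virtual edges independently.

For $x\in\mathbb R^S$, let $P_Sx$ replace each entry by the mean over its set $S_i$. Let $U_Sx$ replace each entry by the average of these $r$ means. These two maps are idempotent, and $P_SU_S=U_SP_S=U_S$. Define
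\[
\bar B=\nu P_S+(1-\nu)U_S,\qquad \|x\|_*=\|P_Sx\|_\infty+\|x\|_\infty/\sqrt\mu .
\]
Neither $P_S$ nor $\bar B$ increases $\|\cdot\|_\infty$ or $\|\cdot\|_*$.

\begin{lemma}\label{lem:step}
Let $B$ be the matrix of a group, and let $x$ be independent of $B$. With probability $1-n^{-\omega(1)}$, we have $\|Bx-\bar Bx\|_\infty=O(\delta)\|x\|_\infty$ and $\|Bx-\bar Bx\|_*=O(\delta)\|x\|_*$.
\end{lemma}
\begin{proof}
A relay $w$ receives $O(\sigma\gamma d)=O(\delta)$ invitations in expectation. So it creates the virtual edge $uv$ with probability $(1-O(\delta))\gamma^2p_{uw}p_{vw}$. This probability depends only on the blocks of $u$, $v$ and $w$. We sum over the group and use $\bar A^2=\nu P+(1-\nu)U$. The result is $\E B=B^*-\mathrm{diag}(B^*)$, where $B^*$ is constant on each $S_i\times S_j$ and $B^*_{uv}=(1\pm O(\delta))\bar B_{uv}$. Since $(B^*-\bar B)x=(B^*-\bar B)P_Sx$,
\[
\|\E Bx-\bar Bx\|_\infty\le O(\delta)\|P_Sx\|_\infty+O(1/\mu)\|x\|_\infty=O(\delta)\|x\|_* .
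\]
This is within both claimed bounds, because $\|\cdot\|_*\le2\|\cdot\|_\infty$.

An entry of $Bx$ is a sum of independent terms, one per relay. Each is at most $\|x\|_\infty/N$ in absolute value, and $O(N)$ of them are nonzero in expectation. The mean of $Bx$ over $S_i$ is a similar sum, with terms of size $O(\|x\|_\infty/(N\mu))$ and $O(N\mu)$ nonzero terms in expectation. By Bernstein's inequality, the first sum is within $\delta\|x\|_\infty$ of its expectation and the second within $\delta\|x\|_\infty/\sqrt\mu$, except with probability $2e^{-\Omega(\delta^2N)}=n^{-\omega(1)}$.
\end{proof}

\begin{lemma}\label{lem:core}
With probability $1-O(n^{-3})$, Stages 1 and 2 give each node of $S_i$ the label $\min S_i$ and the count $|S_i|$, for all $i$. They use $O(\log n)$ rounds and $o(n)$ messages.
\end{lemma}
\begin{proof}
We have $(1+\nu)\bar B-\bar B^2=\nu P_S$. Two applications of Lemma~\ref{lem:step} therefore show that, in both norms,
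\[
\|x^{t+1}-P_Sx^t\|\le\zeta\|x^t\|,\qquad\text{where }\zeta=\Theta(\delta/\nu)=\Theta(\ln^{-2}n).
\]
By Hoeffding's inequality, all runs satisfy $\|x^0\|_*\le\beta$ for some $\beta=\Theta(\sqrt{\ln n/\mu})$. Thus $\|x^t\|_*\le(1+\zeta)^t\beta\le2\beta$ for $t\le T$. It follows that
\[
\|P_Sx^{t+1}-P_Sx^t\|_\infty\le2\zeta\beta\qquad\text{and}\qquad\|x^{t+1}\|_\infty\le2\beta+\zeta\|x^t\|_\infty .
\]
The second inequality gives $\|x^{T-1}\|_\infty\le4\beta+\zeta^{T-1}\le5\beta$. Consequently
\[
\|x^T-P_Sx^0\|_\infty\le5\zeta\beta+2T\zeta\beta=o(1/\sqrt\mu).
\]
Rounding the messages to multiples of $n^{-10}$ adds $O(n^{-8})$ per step, which does not affect this bound.

For $i\ne j$, the central limit theorem shows that the means of $x^0$ on $S_i$ and $S_j$ differ by at least $1/\sqrt\mu$ with probability at least $1/3$. This happens in some run, except with probability $(2/3)^K\le n^{-6}$. So an edge of the last group is kept exactly when its endpoints share a block.

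Two nodes of $S_i$ are joined by $(1\pm O(\delta))N'/\mu$ edges of the last group in expectation, where $N'=N(\nu+(1-\nu)/r)=\Omega(\Lambda^4)$. We apply Chernoff bounds and a union bound over subsets. All kept degrees are at most $2N'$, and every $X\subseteq S_i$ with $|X|\le|S_i|/2$ has at least $N'|X|/4$ edges to $S_i\setminus X$. Such a set has at least $|X|/8$ outside neighbors. Hence the kept graph on $S_i$ has diameter $O(\log n)$, and the flooding succeeds.

Each relay serves at most one virtual edge, so a step of all runs takes $O(1)$ rounds. There are $O(\delta n)$ invitations, and each invited edge carries $O(\log n)$ messages. The total is $o(n)$.
\end{proof}

\begin{lemma}\label{lem:spread}
If Stage 3 is run with the true core labels and counts, then with probability $1-O(n^{-3})$ it is correct and uses $O(\log n)$ rounds and $O(M^*)$ messages.
\end{lemma}
\begin{proof}
This idealized run does not depend on the invitations or the signs, so we need not condition on the success of Stage 2. By a Chernoff bound, the core sends $O(\gamma'\sigma nd)$ messages.

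Suppose that $p/q\le10^5$. Use \eqref{eq:mgf} with $a=\gamma'p$ and $b=\bar b=\gamma'q$. All labels are true, so the argument of Lemma~\ref{lem:vote} shows that a relay errs with probability at most $re^{-(1-\delta)\mu\gamma'h}\le n^{-6}$. The number of messages is $O(nd\ln n/(sh))$. This is $O(M^*)$ by \eqref{eq:basic}, since $\ln(p/q)=O((p-q)/p)$ here.

Suppose that $p/q>10^5$. The core sends $O(n\ell d/(ps))=O(n\ell/\lambda)=O(M^*)$ messages. A relay receives $\ell$ copies of a given wrong label with probability at most
\[
(2e\mu\gamma'q/\ell)^\ell=(40eq/p)^\ell\le(q/p)^{\ell/2}\le n^{-6}.
\]
It receives $\ell$ copies of its own label with probability at least $0.9$, independently of other relays. So we may assume that all informed relays are right and that each block has at least $s/2$ of them.

The edges between relays are independent of these events. Fix an uninformed relay $v\in C_i$, and let $I_j$ count its informed neighbors in $C_j$. Except with probability $n^{-\omega(1)}$, we have $I_i\ge ps/4$ and $\deg v\le2d$. For label $j\ne i$ to win, $\ell$ of its $I_j$ holders must be among the first $2\ell$ of these $I_i+I_j$ neighbors in the query order. On the event $I_i\ge ps/4$, this has probability at most
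\[
\E\binom{I_j}{\ell}\Big(\frac{8\ell}{ps}\Big)^\ell\le(8eq/p)^\ell\le n^{-6}.
\]
Until $v$ decides, each query returns its own label with probability at least $(ps/4-\ell)/(2d)\ge\lambda/10$. By Markov's inequality, each batch is the last with conditional probability at least $1/2$. Given the graph and the informed set, different relays query independently. So, with the required probability, each uses $O(\log n)$ batches and together they use $O(n)$. These batches cost $O(n\ell/\lambda)$ messages.
\end{proof}

When Lemma~\ref{lem:core} holds, the real Stage 3 coincides with the idealized one. A union bound gives our second theorem.

\begin{theorem}\label{thm:opt}
Let $r\ge2$ be arbitrary, and suppose that $pn/r\ge(\lambda^{-1}\ln n)^{18}$. With probability at least $1-1/n$, the algorithm of this section recovers all blocks exactly in $O(\log n)$ CONGEST rounds with $O\big(\frac n\lambda(1+\frac{\ln n}{\ln(p/q)})\big)$ messages. The hidden constants are absolute.
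\end{theorem}

\section{Lower Bound on the Message Complexity}

Assume throughout this section that $p\le1/2$ and $sh\ge\ln n$. In particular, $ps\ge\ln n$. We show that an execution with few messages also arises from many other inputs, each with two nodes in exchanged blocks. These inputs must preserve all degrees, since the nodes know them.

\smallskip\noindent\textbf{A normal form.}
A node \emph{opens} a port when it sends on a port that carried no message in earlier rounds. We may assume that nodes always open their lowest unused ports. To see this, run the algorithm on virtual port names. Bind a newly opened name to the lowest unbound real port. When a first message arrives on an unbound real port, bind that port to a random unbound name. Given the history, the unused ports of a node are matched uniformly to its unused edges, so the execution has the same distribution as before. After this change we fix all coins. It suffices to treat the resulting deterministic algorithm.

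\smallskip\noindent\textbf{Cheap pairs.}
We will \emph{mark} some ports so that every edge that carries a message has a marked port. The marks depend only on the execution and, in one case, on auxiliary random numbers attached to the ports. The distribution of these numbers depends only on the degrees. Let $F$ be the set of edges with a marked port.

Take $v\in C_i$ and $w\in C_j$ with $i\ne j$. A \emph{private neighbor} of $v$ is a node of $(C_i\cup C_j)\setminus\{v,w\}$ that is adjacent to $v$ and not to $w$. Let $F_v$ be the set of private neighbors joined to $v$ by an edge of $F$. Define the same notions for $w$, and put
\[
\Gamma(v,w)=|F_v\cap C_i|-|F_w\cap C_i|,\qquad \Gamma(w,v)=|F_w\cap C_j|-|F_v\cap C_j|,\qquad L=\frac{\ln n}{8\ln(p/q)} .
\]
The pair $\{v,w\}$ is \emph{balanced} if $v$ and $w$ have equally many neighbors in $C_i\cup C_j$. It is \emph{cheap} if it is balanced and both values of $\Gamma$ are at most $L$.

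\begin{lemma}\label{lem:switch}
The probability that the execution is correct and has at least $n/8$ cheap pairs is at most $8/\sqrt n$.
\end{lemma}
\begin{proof}
An outcome $\omega$ consists of the unordered partition, the graph, the port numbering and any auxiliary numbers. Given a cheap pair $\{v,w\}$, we construct a new outcome $\omega'$. List the private neighbors of $v$ outside $F_v$ as $u_1,u_2,\dots$, in the order of the ports of $v$. List those of $w$ outside $F_w$ as $u_1',u_2',\dots$ in the same way. For each index $t$ present in both lists, replace the edges $vu_t$ and $wu_t'$ by $vu_t'$ and $wu_t$, reusing the four ports. Then exchange the blocks of $v$ and $w$.

The graph remains simple and all degrees are unchanged. Only edges outside $F$ have moved. So the execution, the marks and $F$ are unchanged, and repeating the operation restores $\omega$.

Among outcomes with given degrees and auxiliary numbers, the probability is proportional to $\theta^{e}$. Here $e$ is the number of edges inside blocks, and
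\[
1<\theta=\frac{p(1-q)}{q(1-p)}\le(p/q)^2 .
\]
A moved edge stays internal or stays crossing. The two edges at a common neighbor of $v$ and $w$ keep their total contribution to $e$. So only unmoved edges to private neighbors change $e$. Those in $F$ decrease it by $\Gamma(v,w)+\Gamma(w,v)$. Since the pair is balanced, the others number $\big||F_v|-|F_w|\big|=|\Gamma(v,w)-\Gamma(w,v)|$. The total decrease is at most $2\max\{\Gamma(v,w),\Gamma(w,v)\}\le2L$. Hence
\[
\Pr(\omega')\ge(p/q)^{-4L}\Pr(\omega)=n^{-1/2}\Pr(\omega).
\]

On correct outcomes, the map $(\omega,\{v,w\})\mapsto\omega'$ is injective. Indeed, the output on $\omega'$ is the partition of $\omega$. As $s\ge3$, comparing it with the partition of $\omega'$ identifies $\{v,w\}$, and hence $\omega$. The probabilities of the outcomes $\omega'$ sum to at most $1$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:match}
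With probability $1-o(1)$, there are at least $n/4$ disjoint balanced pairs.
\end{lemma}
\begin{proof}
Form $\lfloor r/2\rfloor\ge r/3$ disjoint couples of blocks. Fix one couple and consider degrees in the graph it induces. Let $X_j$ and $X_j'$ count the nodes of degree $j$ in its two blocks. The couple contains $s-\frac12\sum_j|X_j-X_j'|$ disjoint balanced pairs.

All these degrees have the same distribution $\phi$. The degrees of two nodes $u,u'$ share one edge indicator. Their remaining parts are independent and have a common distribution $\psi$. The indicators that $u$ and $u'$ have degree $j$ therefore have covariance $p_{uu'}(1-p_{uu'})(\psi(j)-\psi(j-1))^2\ge0$. Dropping the covariances between the two blocks gives
\[
\E(X_j-X_j')^2\le2s\phi(j)+2s^2p\,(\psi(j)-\psi(j-1))^2 ,
\]
where $\psi$ now refers to two nodes of the same block.

The distribution $\psi$ is that of a sum of independent indicators with variance $\Omega(ps)$. It is therefore unimodal with maximum $O((ps)^{-1/2})$, so $\sum_j|\psi(j)-\psi(j-1)|=O((ps)^{-1/2})$. The distribution $\phi$ has variance $O(s)$. If $\bar\jmath$ is its mean, Cauchy--Schwarz with weights $1+(j-\bar\jmath)^2/s$ gives $\sum_j\sqrt{\phi(j)}=O(s^{1/4})$. Thus $\E\sum_j|X_j-X_j'|=O(s^{3/4})=o(s)$. Sum over the couples and apply Markov's inequality.
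\end{proof}

\begin{lemma}\label{lem:cheap}
There are an absolute constant $c>0$ and a marking rule with the following property. With probability at least $0.95-o(1)$, the execution either sends more than $cM^*$ messages or has at least $n/8$ cheap pairs.
\end{lemma}
\begin{proof}
Let $M=cM^*=cn(1+8L)/\lambda$, and take the pairs given by Lemma~\ref{lem:match}. We show that at most $n/8$ of them fail to be cheap when at most $M$ edges are used.

\emph{Case 1: $p\ge2q$.} Mark the ports that carry a message. With probability $1-o(1)$, all internal degrees are at most $8ps$ and, if $d\ge32ps$, all degrees are at least $d/2$. Then the fraction of internal edges at every node is at most $32ps/d\le64\lambda$. Fix such a partition and graph.

Reveal the used edges one at a time as they are opened, together with both port numbers, and stop after $\lfloor M\rfloor$ edges. A new edge opened by $u$ is uniform among the unrevealed edges of $u$. While at most half of the edges of $u$ are revealed, the new edge is internal with probability at most $128\lambda$. The nodes that ever pass this halfway point have total degree at most $4M$, so they have at most $256\lambda M$ internal edges. The expected number of revealed internal edges is therefore at most $384\lambda M=O(cn(1+L))$.

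A balanced pair that is not cheap is incident to at least $\max\{1,L\}$ used internal edges. Each edge is counted for at most two of our disjoint pairs. By Markov's inequality, the probability that at most $M$ edges are used and more than $n/8$ pairs fail is $O(c)$. This is at most $0.05$ for small $c$.

\emph{Case 2: $p<2q$.} Put $\vartheta=\ln(p/q)$, so that $(p-q)/p\le\vartheta\le2(p-q)/p<1$. Let $\beta=c_1\ln n/(ps\vartheta^2)$, where $c_1$ is a small constant chosen below. By \eqref{eq:basic} and the definition of $\lambda$,
\[
\beta\le c_1\qquad\text{and}\qquad\beta d\ge\frac{c_1\ln n}{2\lambda\vartheta}\ge\frac{c_1M^*}{4n}.
\]
At each node $u$, draw $\deg u$ independent \emph{levels} of the form $\lceil\xi/\beta\rceil$, with $\xi$ uniform in $(0,1)$. Sort them and attach them to the ports in order. Given the graph, the levels at the ends of the edges are independent, because the port numbering is uniform.

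For an integer vector $\ell=(\ell_u)$, let $F(\ell)$ be the set of edges whose level at some endpoint $u$ is at most $\ell_u$. Let $\ell^*_u$ be the highest level of a port opened by $u$, or $1$ if there is none. Mark the ports of $u$ with level at most $\ell_u^*$, so that $F=F(\ell^*)$. Every used edge is in $F$. By the normal form, every edge of $F(\ell^*-\one)$ is used.

We first bound $\ell^*$. Fix a vector $\ell$ with $0\le\ell_u\le1/\beta$ and $\sum_u\ell_u=\lceil n/20\rceil$. Then $|F(\ell)|$ is a sum of independent indicators with mean at least $\beta(d-1)n/40$. It exceeds $\beta dn/100$ except with probability $e^{-\Omega(\beta dn)}$. There are at most $4^n$ such vectors and $\beta d\to\infty$, so this holds for all of them with probability $1-o(1)$. Take $c\le c_1/400$, so that $M\le\beta dn/100$. An execution with at most $M$ messages then satisfies
\[
\sum_u(\ell_u^*-1)\le n/20 .
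\]
In particular, at most $n/20$ of our pairs contain a node with $\ell^*_u>1$.

Next fix a vector $\ell\ge\one$ with $\sum_u\ell_u\le2n$. Fix also $\lceil n/20\rceil$ disjoint ordered pairs $(v,w)$, each with its nodes in different blocks and $\ell_v=\ell_w=1$. Compute $\Gamma$ using $F(\ell)$. Then $\Gamma(v,w)$ is the sum, over all $u\ne v$ in the block of $v$, of
\[
Y=\one[uv\in F(\ell),\ uw\notin G]-\one[uw\in F(\ell),\ uv\notin G].
\]
If present, the edges $uv$ and $uw$ belong to $F(\ell)$ with the same probability $\pi_u\le2\beta\ell_u$. So $\E Y=\pi_u(p-q)\le\pi_up\vartheta$ and $\E Y^2\le2\pi_up$. For $t=1440\vartheta$ this gives
\[
\ln\E e^{tY}\le t\,\E Y+t^2e^t\,\E Y^2\le C'\pi_up\vartheta^2
\]
with an absolute constant $C'$. Each node plays the role of $u$ in at most $s$ terms. These upper bounds therefore sum to at most $4C'\beta nps\vartheta^2$, which equals $n\ln n$ when $c_1=1/(4C')$.

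Each term depends on two node pairs, and each node pair occurs in at most two terms. So the terms can be split into three classes, each consisting of independent variables. If all the chosen pairs have $\Gamma(v,w)>L$, then some class has sum greater than $Ln/60$. This has probability at most
\[
3\exp(-tLn/60+n\ln n)=3n^{-2n}.
\]
There are at most $4^nn^n$ choices of $\ell$ and the pairs. So, with probability $1-o(1)$, the event fails for every choice, including those with $\ell=\ell^*$. A balanced pair that is not cheap has an ordering with $\Gamma>L$. Hence at most $n/20$ further pairs fail, and the total is at most $n/10$.
\end{proof}

Lemmas~\ref{lem:switch} and~\ref{lem:cheap}, averaged over the coins, give the lower bound.

\begin{theorem}\label{thm:lb}
There is an absolute constant $c>0$ such that the following holds for all large $n$ and all $r\ge2$. Suppose that $p\le1/2$ and $\frac nr(\sqrt p-\sqrt q)^2\ge\ln n$. For any synchronous $KT_0$ algorithm, the probability that it is correct and sends at most $c\,\frac n\lambda\big(1+\frac{\ln n}{\ln(p/q)}\big)$ messages is at most $1/10$. This holds with shared randomness, any number of rounds and messages of any size.
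\end{theorem}

Thus, for $p\le1/2$, the message complexity is $\Theta(M^*)$ throughout the range of Theorem~\ref{thm:opt}. Considering $p\ge2q$ and $p<2q$ separately also gives $M^*\ge\frac n{2\lambda^2}\cdot\frac{ps}d$. So Algorithm~\ref{alg:main} is within a factor $O((1+qr/p)\log^{5/2}n)$ of the optimum throughout \eqref{eq:hyp}, again for $p\le1/2$.

\section{Conclusion}

All blocks of a planted partition can be found together in polylogarithmic time, however many there are, and down to the exact recovery threshold when $d\lambda^2$ is a large constant or more. In sufficiently dense graphs, the $KT_0$ message complexity is $\Theta\big(\frac n\lambda(1+\frac{\log n}{\log(p/q)})\big)$. Three questions remain open here. We do not know whether this bound is attainable throughout \eqref{eq:hyp}. We do not know how much can be saved when nodes know their neighbors' identifiers. Finally, we have not treated unknown parameters or blocks of unequal sizes.

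\end{document}
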